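# Langevin Monte Carlo for log-concave distributions under a Poincaré inequality: the optimal dependence on the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from a density proportional to $e^{-f}$ on $\mathbb R^p$ when $f$ is convex and $M$-smooth, its minimizer is known, and strong convexity is replaced by a Poincaré inequality with constant $1/m$. For every sufficiently large fixed $\kappa=M/m$, we show that the optimal number of first-order queries is $\sqrt p$ up to logarithmic factors, both in Wasserstein distance and in total variation. The upper bound is attained by making the Langevin noise periodic and computing the periodic trajectory with an accelerated optimization method. The lower bound holds for all randomized algorithms. If $f$ also satisfies the Polyak–Łojasiewicz condition, order $p^{1/4}$ queries are still necessary. Hence the dimension-free guarantees of the strongly convex theory do not extend to this setting, contrary to a suggestion of Yu, Karagulyan and Dalalyan.

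## 1 Introduction

Sampling from $\pi\propto e^{-f}$ is well understood when $f$ is $M$-smooth and $m$-strongly convex. Started at the minimizer, the randomized midpoint method reaches $\mathsf W_2$-error $\varepsilon\sqrt{p/m}$ in a number of steps that does not depend on the dimension $p$ (Shen and Lee, 2019; Yu, Karagulyan and Dalalyan, 2023). For Hessians between $\mathbf I_p$ and $2\mathbf I_p$, even total variation error $1/10$ costs only $p^{o(1)}$ queries (OpenAI, 2026).

Strong convexity, however, must hold at every point. It fails for a logistic posterior with a flat prior, however concentrated that posterior is. The natural substitute is the Poincaré inequality. Yu et al. (2023, Section 5) identify three uses of strong convexity in their proofs: exponential mixing, the Polyak–Łojasiewicz (PL) condition, and a bound on the distance from the minimizer to $\pi$. They suggest that their results persist, with minor changes, under the PL condition and a Poincaré inequality. This raises the question of what it really costs to give up strong convexity.

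The standard analyses under a Poincaré inequality pay for the logarithm of the initial $\chi^2$-divergence, which is of order $p$ (Chewi et al., 2022). The proximal sampler is run for $\widetilde O(\kappa p)$ iterations (Chen et al., 2022), which gives $\widetilde O(\kappa p^{3/2})$ queries (Fan et al., 2023; Altschuler and Chewi, 2024). Cheaper iterations (Chen et al., 2026; Guo et al., 2026) cannot bring this exponent below one. Quadratic penalization (Dalalyan et al., 2022) produces a condition number of order $\kappa p$, and the accelerated samplers known to us, such as that of Bou-Rabee (2026), multiply its square root by a further power of $p$.

Lower bounds have been studied for strongly log-concave and log-Sobolev targets (Chewi et al., 2023; Zhou and Suzuki, 2026). We know of none that is polynomial in $p$ for convex potentials with bounded $\kappa$ and a known minimizer.

This paper determines the optimal exponent of the dimension.

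- In Theorem 1, we show that the synchronous coupling of two independently started stationary Langevin diffusions contracts at a rate given by the Poincaré constant alone.
- We use this fact to build a sampler that needs $\widetilde O(\sqrt p)$ queries for fixed $\kappa$ and fixed accuracy, in $\mathsf W_2$-distance (Theorem 2) and in total variation (Theorem 3).
- In Theorem 4, we prove that every algorithm needs order $\sqrt{\kappa p}$ queries, and order $\sqrt\kappa\,p^{1/4}$ queries if the PL condition is added.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{\mathbb L_2}=(\mathbb E\|X\|^2)^{1/2}$. The Poincaré constant $C_{\mathsf P}(\nu)$ is the smallest $C$ such that $\operatorname{Var}_\nu\phi\le C\,\mathbb E_\nu\|\nabla\phi\|^2$ for all smooth $\phi$. For a potential $g$, $\pi_g$ is the probability density proportional to $e^{-g}$. The letters $C,C_i,c_i$ denote positive universal constants. The symbol $\widetilde O$ hides powers of $\log(e\kappa p/\varepsilon)$.

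## 2 Understanding the role of the Poincaré inequality: the synchronous coupling

**Assumption 1.** The function $f$ is twice continuously differentiable and attains its minimum at the origin. For some $0<m\le M$,
$$0\preccurlyeq\nabla^2f\preccurlyeq M\mathbf I_p,\qquad C_{\mathsf P}(\pi)\le 1/m .$$

An algorithm knows $m$ and $M$. A query at $\theta$ returns $f(\theta)$ and $\nabla f(\theta)$. Outside the statements of Theorems 2–4 and Appendix C, we rescale space so that $M=1$ and $m=1/\kappa$.

Let $g$ be convex with a Lipschitz gradient, and let $W$ be a Brownian motion. The Langevin flow is defined path by path by
$$\Phi_t(\theta)=\theta-\int_0^t\nabla g(\Phi_s(\theta))\,\mathrm ds+\sqrt2\,W_t. \tag{1}$$
If $g$ is $\lambda$-strongly convex, $\Phi_t$ is $e^{-\lambda t}$-Lipschitz. Under a Poincaré inequality it may be no better than $1$-Lipschitz, since $g$ can be affine on large regions. Nevertheless, it contracts typical points.

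**Theorem 1.** *Let $g$ be convex with a Lipschitz gradient and $C_{\mathsf P}(\pi_g)\le\bar\kappa$. Let $Z,Z'\sim\pi_g$ and $W$ be independent. Then, for all $t\ge0$,*
$$\|\Phi_t(Z)-\Phi_t(Z')\|_{\mathbb L_2}^2\le 2\bar\kappa p\,e^{-t/(2\bar\kappa)}.$$

This is a quantitative form of synchronization by noise (Flandoli et al., 2017). Its proof uses the energy of vector fields studied by Helffer and Sjöstrand (1994).

After a time of order $\bar\kappa\log(\bar\kappa p)$, a stationary trajectory is therefore almost a function of the recent noise. The difficulty is that the minimizer is not a typical point. It can lie at distance of order $p\sqrt\kappa$ from the mass of $\pi$, and Theorem 1 says nothing about a trajectory started there. We will compute this function of the noise without simulating the approach to equilibrium.

## 3 Circular Langevin Monte Carlo

Fix a center $c\in\mathbb R^p$, numbers $\lambda,h\in(0,1]$ and an integer $n$. Put
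$$g(\theta)=f(\theta)+\tfrac\lambda2\|\theta-c\|^2,\qquad T=nh .$$
Consider the implicit Euler scheme in which the initial condition is replaced by a periodic one:
$$\vartheta_i=\vartheta_{i-1}-h\nabla g(\vartheta_i)+\sqrt2\,(W_{ih}-W_{(i-1)h}),\quad 1\le i\le n,\qquad \vartheta_0=\vartheta_n. \tag{2}$$
Each map $\vartheta_{i-1}\mapsto\vartheta_i$ is $(1+h\lambda)^{-1}$-Lipschitz, so (2) has a unique solution.

Closing a Markov chain into a loop is an idea of Neal (1999), who finds the loop by running the chain around it. We use instead the fact that (2) is a monotone equation, to which acceleration applies.

**Proposition 1.** *Let $C_{\mathsf P}(\pi_g)\le\bar\kappa$ and $T\ge1$. If $\zeta:=6\lambda^{-1}\sqrt{\bar\kappa p}\,e^{-T/(8\bar\kappa)}\le1$, then*
$$\mathsf W_2(\operatorname{Law}(\vartheta_n),\pi_g)\le\zeta+8\sqrt{hp/\lambda}.$$

The period thus needs to be only of order $\bar\kappa$ times a logarithm, even when $1/\lambda$ is much larger.

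For $x=(x_1,\dots,x_n)\in(\mathbb R^p)^n$, with $x_0=x_n$, define
$$F(x)=\sum_if(x_i),\qquad(\mathbf Bx)_i=\frac{x_i-x_{i-1}}h+\lambda x_i,\qquad b_i=\lambda c+\frac{\sqrt2}h(W_{ih}-W_{(i-1)h}).$$
Then (2) reads $\mathbf B\vartheta+\nabla F(\vartheta)=b$. We view $\mathbf B$ as an $n\times n$ matrix and set
$$\mathbf S=\tfrac12(\mathbf B+\mathbf B^\top),\qquad\alpha=\tfrac12\min\Big\{1,\sqrt{n/\operatorname{tr}\mathbf S^{-1}}\Big\},\qquad\rho=\alpha/n .$$

One run of circular Langevin Monte Carlo (CLMC) draws $b$, sets $z=w=(c,\dots,c)$, and repeats the following steps.

1. Draw $i$ uniformly in $\{1,\dots,n\}$. Let $\tilde y$ be $\nabla F(w)$ with its $i$th block increased by $n\{\nabla f((1-\alpha)w_i+\alpha z_i)-\nabla f(w_i)\}$.
2. Replace $z$ by the solution $z^+$ of the linear system $\rho^{-1}\mathbf S(z^+-z)+\mathbf Bz^++\tilde y=b$.
3. Draw an independent uniform index $j$ and replace $w_j$ by $(1-\alpha)w_j+\alpha z_j^+$.

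The output is $z_n$. If $\nabla F(w)$ is stored, an iteration costs two queries. The iteration adapts the finite-sum method of Zhou et al. (2019) to the non-symmetric operator $\mathbf B$ and the metric $\mathbf S$. Acceleration in the presence of a monotone operator goes back to Chen, Lan and Ouyang (2017).

**Proposition 2.** *After $k$ iterations,*
$$\|z-\vartheta\|_{\mathbb L_2}^2\le\frac{8n(\|c\|^2+2p/h)}{h\lambda^3}\,e^{-\rho k},\qquad\text{and}\qquad\frac1\rho\le2n+2\sqrt{\frac n\lambda}+3n\Big(\frac h\lambda\Big)^{1/4}.$$

The full algorithm restarts CLMC, using the outputs of one stage to choose the center of the next. Its parameters are given in Appendix A.

**Theorem 2.** *Let $f$ satisfy Assumption 1 and let $\varepsilon\in[p^{-1/2},1]$. Restarted CLMC uses*
$$\widetilde O\big(\kappa^{5/4}\sqrt p\,/\varepsilon^{2}\big)$$
*gradient evaluations, and the law $\nu$ of its output satisfies $\mathsf W_2(\nu,\pi)\le\varepsilon\sqrt{p/m}$.*

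The origin of the rate is as follows. Suppose that the center is at distance $K\sqrt\kappa$ from the mass of $\pi$, with $\sqrt p\lesssim K\lesssim p$. A penalty $\lambda\asymp1/(\kappa K)$ barely changes $\pi$. By Proposition 1, a step $h\asymp K/p$ is enough to halve the distance, so $n\approx\kappa p/K$. When the center is far away, the problem is ill-conditioned but a coarse grid suffices. When it is close, the reverse holds. The two effects cancel in $\sqrt{n/\lambda}\approx\kappa\sqrt p$.

Total variation requires a much more precise answer, but the dependence on $p$ is the same.

**Theorem 3.** *Let $f$ satisfy Assumption 1 and let $\varepsilon\in(0,1)$. Restarted CLMC, followed by the proximal sampler, achieves $\mathsf{TV}(\nu,\pi)\le\varepsilon$ with $\widetilde O(\kappa^3\sqrt p/\varepsilon)$ queries.*

## 4 Lower bounds for all first-order methods

**Theorem 4.** *There are universal constants $C,c_0>0$ with the following properties.*

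*(i) Let $C\le\kappa\le c_0p$. For every randomized algorithm making at most $c_0\sqrt{\kappa p}$ queries, there is an $f$ satisfying Assumption 1 for which its output law $\nu$ obeys*
$$\mathsf{TV}(\nu,\pi)\ge3/4,\qquad\mathsf W_2(\nu,\pi)\ge c_0\,p/\sqrt m .$$

*(ii) Let $C\le\kappa\le c_0\sqrt p$. For every randomized algorithm making at most $c_0\sqrt\kappa\,p^{1/4}$ queries, there is an $f$ satisfying Assumption 1 and*
$$\|\nabla f\|^2\ge2m(f-f(0)),\qquad\mathsf W_2(\delta_0,\pi)\le\sqrt{p/m},$$
*for which $\mathsf{TV}(\nu,\pi)\ge3/4$ and $\mathsf W_2(\nu,\pi)\ge c_0\sqrt{p/m}$.*

*In both cases, $f$ is infinitely differentiable and its minimizer is unique.*

Part (ii) rules out any dimension-free guarantee under the conditions proposed by Yu et al. (2023), even for convex potentials. Part (i) combines with Section 3 to give the main conclusion.

**Corollary 1.** *Fix $\kappa\ge C$ and $\varepsilon\in(0,3/4)$. Under Assumption 1, the optimal worst-case number of queries is $\sqrt p$, up to powers of $\log p$, for each of the criteria $\mathsf W_2\le\varepsilon\sqrt{p/m}$ and $\mathsf{TV}\le\varepsilon$.*

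The hard instances start from the Wishart quadratics of Braverman et al. (2020), also used by Chewi et al. (2023). These have a large Poincaré constant, and they become easy to locate once their minimizer is known. We make two modifications. First, we sharpen the quadratic near its minimum, in a region that the algorithm does not reach. This brings the Poincaré constant down. Second, we append Gaussian coordinates, which keep the potential of a typical sample about $p/2$ above the minimum. The potential can then be changed below that level so as to move the minimizer to the origin.

## 5 Discussion of assumptions and outlook

**Table 1.** Exponent of $p$ in the optimal query complexity, for fixed $\kappa$ and fixed small $\varepsilon$, under the criterion $\mathsf W_2\le\varepsilon\sqrt{p/m}$.

| Condition on the smooth convex potential | Exponent | Reference |
|---|---|---|
| Strong convexity | $0$ | Shen and Lee (2019); Yu et al. (2023) |
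| Poincaré and PL | between $1/4$ and $1/2$ | Theorems 2 and 4(ii) |
| Poincaré | $1/2$ | Corollary 1 |

**The PL condition.** We have not closed the gap in the second row. By Lemma 1 below, that class reduces to strongly convex potentials with condition number of order $\kappa\sqrt p$. A larger lower bound would therefore be an obstruction to accelerated strongly log-concave sampling.

**Condition number and accuracy.** Our bounds match in $p$ only. The powers of $\kappa$ differ, and the upper bounds are polynomial in $1/\varepsilon$.

**Running time.** Each iteration of CLMC solves a circulant linear system, which takes $O(np\log n)$ operations. The method runs in polynomial time, but our optimality claim concerns queries.

## A The proof of the upper bound in Wasserstein distance

### A.1 Some preliminary results

We use three published facts.

**(F1)** If $\nu$ is log-concave, then $C_{\mathsf P}(\nu)\le C\sup_\phi(\mathbb E_\nu|\phi-\mathbb E_\nu\phi|)^2$, where $\phi$ ranges over $1$-Lipschitz functions (Milman, 2009). By Cauchy–Schwarz, there is a constant $C_0\ge1$ such that $C_{\mathsf P}(\nu)\le C_0C_{\mathsf P}(\nu')$ whenever $\nu$ is log-concave and $\chi^2(\nu\|\nu')\le1$.

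**(F2)** $\mathsf W_2^2(\nu,\pi)\le2C_{\mathsf P}(\pi)\chi^2(\nu\|\pi)$ (Liu, 2020).

**(F3)** For $1$-Lipschitz $\phi$, $\pi(\phi\ge\mathbb E_\pi\phi+r)\le3\exp(-r/\sqrt{C_{\mathsf P}(\pi)})$ (Bakry et al., 2014, Section 4.4).

Let $\bar\theta$ be the mean of $\pi$. The covariance of $\pi$ is at most $\kappa\mathbf I_p$, so $\mathbb E_\pi\|\theta-\bar\theta\|^2\le\kappa p$.

**Lemma 1 (Penalization).** *Let $R\ge2\sqrt{\kappa p}$, $\|c-\bar\theta\|\le R/2$ and $\lambda=\delta/(R\sqrt\kappa)$, with $0<\delta\le1/2$. Then*
$$C_{\mathsf P}(\pi_g)\le\bar\kappa:=C_0\kappa,\qquad\mathsf W_2(\pi_g,\pi)\le2\delta\sqrt\kappa,\qquad\mathsf{TV}(\pi_g,\pi)\le\delta .$$

*Proof.* Let $\phi=e^{-\lambda\|\theta-c\|^2/2}$. Since $\phi^2$ decreases with $\|\theta-c\|^2$, these two variables are negatively correlated. Thus
$$\operatorname{Var}_\pi\phi\le\kappa\lambda^2\,\mathbb E_\pi[\|\theta-c\|^2\phi^2]\le\kappa\lambda^2R^2\,\mathbb E_\pi\phi^2=\delta^2\,\mathbb E_\pi\phi^2 .$$
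It follows that $\chi^2(\pi_g\|\pi)\le\delta^2/(1-\delta^2)\le2\delta^2$. Apply (F1), (F2) and $\mathsf{TV}\le\frac12\sqrt{\chi^2}$. ∎

**Lemma 2 (Distance from the minimizer to the mean).** *$\|\bar\theta\|\le R_0:=\sqrt\kappa\,(2+\frac p2\log(e\kappa))$.*

*Proof.* The entropy of $\pi$ is at least $-\log\pi(0)$ and at most that of $\mathcal N(0,\kappa\mathbf I_p)$. Also $\pi(\theta)\ge\pi(0)e^{-\|\theta\|^2/2}$. Hence $\pi$ dominates $(e\kappa)^{-p/2}$ times the standard Gaussian density. Applying (F3) to the half-space $\{\langle\theta,\bar\theta\rangle\le0\}$ gives $\frac12(e\kappa)^{-p/2}\le3e^{-\|\bar\theta\|/\sqrt\kappa}$. ∎

### A.2 Proof of Theorem 1

Replacing $g$ by $g*\mathcal N(0,s\mathbf I_p)$ preserves convexity, and both $g$ and $\nabla g$ change by a uniformly vanishing amount as $s\to0$. The flow, the measure and its Poincaré constant therefore converge. So we may assume that all derivatives of $g$ of order at least two are bounded.

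Write $\mathbf H=\nabla^2g$ and $\mathcal L=\Delta-\langle\nabla g,\nabla\rangle$. All integrals in this proof are with respect to $\pi_g$.

We first claim that every bounded smooth vector field $u$ with bounded derivatives satisfies
$$\int\|u\|^2\le2\bar\kappa\,\mathcal D(u),\qquad\mathcal D(u):=\int\big(\|\nabla u\|_F^2+u^\top\mathbf Hu\big). \tag{3}$$
Let $\bar u=\int u$. The Poincaré inequality gives $\int\|u-\bar u\|^2\le\bar\kappa\mathcal D(u)$. Put $v=\langle\nabla g,u\rangle-\operatorname{div}u$, so that $\int\phi v=\int\langle\nabla\phi,u\rangle$. Two integrations by parts give
$$\int v^2=\int\big(\operatorname{tr}[(\nabla u)^2]+u^\top\mathbf Hu\big)\le\mathcal D(u).$$
Taking for $\phi$ the centered affine function with gradient $\bar u$, we obtain $\|\bar u\|^2\le\sqrt{\bar\kappa}\,\|\bar u\|\sqrt{\mathcal D(u)}$. Thus $\|\bar u\|^2\le\bar\kappa\mathcal D(u)$, which proves (3).

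The Jacobian $\mathbf J_t=\nabla\Phi_t$ solves $\dot{\mathbf J}_t=-\mathbf H(\Phi_t)\mathbf J_t$. Let $\mathbf G_t(\theta)=\mathbb E[\mathbf J_t(\theta)^\top\mathbf J_t(\theta)]$. This function and its spatial derivatives are bounded on bounded time intervals. The backward Kolmogorov equation for the pair $(\Phi_t,\mathbf J_t)$ reads
$$\partial_t\mathbf G_t=\mathcal L\mathbf G_t-\mathbf H\mathbf G_t-\mathbf G_t\mathbf H,\qquad\mathbf G_0=\mathbf I_p .$$
Using $\mathbf H\succcurlyeq0$ and applying (3) to each column of $\mathbf G_t$, we get
$$\frac12\frac{\mathrm d}{\mathrm dt}\int\|\mathbf G_t\|_F^2=-\int\|\nabla\mathbf G_t\|_F^2-2\int\operatorname{tr}(\mathbf G_t\mathbf H\mathbf G_t)\le-\frac1{2\bar\kappa}\int\|\mathbf G_t\|_F^2 .$$
Hence $\int\|\mathbf G_t\|_F^2\le pe^{-t/\bar\kappa}$. By Cauchy–Schwarz, $\int\operatorname{tr}\mathbf G_t\le pe^{-t/(2\bar\kappa)}$.

Finally, condition on $W$ and apply the Poincaré inequality to each coordinate of $\Phi_t$. This gives $\|\Phi_t(Z)-\Phi_t(Z')\|_{\mathbb L_2}^2\le2\bar\kappa\int\operatorname{tr}\mathbf G_t$. ∎

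### A.3 Proof of Theorem 2

Let $R_*=400\sqrt{\kappa p}$, and let $R_{\max}$ be the smallest number of the form $2^jR_*$, $j\ge0$, that is at least $2R_0$.

**One run.** Suppose that $\|c\|\le R_0$ and $\|c-\bar\theta\|\le R/2$, where $R=K\sqrt\kappa\in[R_*,R_{\max}]$. For $a\in(0,1]$, take
$$\lambda=\frac1{8\kappa K},\qquad h=\min\Big\{1,\frac{a^2K}{2048\,p}\Big\},\qquad n=\Big\lceil\frac{8\bar\kappa}h\log\frac{24\sqrt{\bar\kappa p}}{\lambda a}\Big\rceil .$$
Then $\zeta\le a/4$ and $8\sqrt{hp/\lambda}\le aR/2$. Iterate until the bound of Proposition 2 is at most $(aR/4)^2$. By Proposition 1 and Lemma 1 with $\delta=1/8$,
$$\mathsf W_2(\operatorname{Law}(z_n),\pi)\le aR+\sqrt\kappa/4. \tag{4}$$
Since $\sqrt p\le K\le Cp\log(e\kappa)$, the three terms in the bound on $1/\rho$ are, up to logarithmic factors, at most
$$\frac{\kappa p}{a^2K},\qquad\frac{\kappa\sqrt p}a,\qquad\frac{\kappa^{5/4}p^{3/4}}{a^{3/2}K^{1/2}} .$$
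The run therefore costs $\widetilde O(\kappa^{5/4}\sqrt p/a^2)$ queries.

**Localization.** Start with $c=0$ and $R=R_{\max}$, which is legitimate by Lemma 2. While $R>R_*$, make several independent runs with $a=1/100$. By (4), each output satisfies
$$\|z_n-\bar\theta\|_{\mathbb L_2}\le R/100+\sqrt\kappa/4+\sqrt{\kappa p}\le R/80 .$$
So it is within $R/12$ of $\bar\theta$ with probability at least $0.97$.

Select an output that has more than half of the outputs within distance $R/6$, or any output if there is none. Project it onto the ball of radius $R_0$ about the origin, call the result $c$, and halve $R$. If more than half of the outputs are within $R/12$ of $\bar\theta$, the selected point is within $R/4$ of $\bar\theta$. The projection does not increase this distance, so the hypothesis of the next stage holds.

There are logarithmically many stages. By Hoeffding's inequality, $\widetilde O(\kappa^{5/4}\sqrt p)\log(2/\delta)$ queries therefore produce a center such that
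$$\|c\|\le R_0,\qquad\mathbb P(\|c-\bar\theta\|>R_*/2)\le\delta. \tag{5}$$

**Last run.** Make one more run with $R=R_*$ and $a=\varepsilon/1600$. If localization has succeeded, (4) and $\varepsilon\ge p^{-1/2}$ bound the error by $\varepsilon\sqrt{\kappa p}/2$. For any center, Proposition 2, used at the initial and the final iteration, bounds the second moment of the output by a fixed polynomial in $\kappa p/\varepsilon$. Choosing $\delta$ inverse polynomial makes the contribution of the failure event to $\mathsf W_2^2$ at most $\varepsilon^2\kappa p/2$. ∎

### A.4 Proofs of the technical results

**Proof of Proposition 1 (error of the periodic scheme).** The map $\Phi_T$ is $e^{-\lambda T}$-Lipschitz. Let $L_0$ be its fixed point and put $L_t=\Phi_t(L_0)$. A cyclic shift of the increments of $W$ on $[0,T]$ preserves their law and shifts the periodic solutions. Hence all $L_t$ have the same law, and so do all the errors $e_i=\vartheta_i-L_{ih}$.

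Write $\Phi_T=\Phi''\circ\Phi'$, where $\Phi'$ and $\Phi''$ are the independent flows over the two halves of $[0,T]$. Take $Z,Z'$ as in Theorem 1 and set $Y=\Phi''(Z')\sim\pi_g$. Then
$$\|\Phi_T(Y)-Y\|\le\|\Phi'(Y)-\Phi'(Z)\|+\|\Phi''(\Phi'(Z))-\Phi''(Z')\|. \tag{6}$$
The pair $(Y,Z)$ has law $\pi_g\otimes\pi_g$ and is independent of $\Phi'$. The same holds for $(\Phi'(Z),Z')$ and $\Phi''$. So Theorem 1 applies to both terms. Since $1-e^{-\lambda T}\ge\lambda/2$,
$$\|L_0-Y\|_{\mathbb L_2}\le\frac2\lambda\|\Phi_T(Y)-Y\|_{\mathbb L_2}\le\frac4\lambda\sqrt{2\bar\kappa p}\,e^{-T/(8\bar\kappa)}\le\zeta .$$

The function $g$ is $2$-smooth, and $\mathbb E\|\nabla g(Y)\|^2=\mathbb E\Delta g(Y)\le2p$. Thus $\|\nabla g(L_t)\|_{\mathbb L_2}\le\sqrt{2p}+2$, and
$$\|L_t-L_s\|_{\mathbb L_2}\le5\sqrt{hp}\qquad\text{for }|t-s|\le h. \tag{7}$$

Let $I_i=[(i-1)h,ih]$. Subtracting (1) from (2) gives
$$e_i-e_{i-1}=-\int_{I_i}(\nabla g(\vartheta_i)-\nabla g(L_s))\,\mathrm ds .$$
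With $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$, we have
$$\langle e_i,\nabla g(\vartheta_i)-\nabla g(L_s)\rangle=D_g(L_{ih},\vartheta_i)+D_g(\vartheta_i,L_s)-D_g(L_{ih},L_s)\ge\tfrac\lambda2\|e_i\|^2-\|L_{ih}-L_s\|^2 .$$
By periodicity, $\sum_i\langle e_i,e_i-e_{i-1}\rangle=\frac12\sum_i\|e_i-e_{i-1}\|^2\ge0$. Consequently,
$$\frac{\lambda h}2\sum_i\|e_i\|^2\le\sum_i\int_{I_i}\|L_{ih}-L_s\|^2\,\mathrm ds .$$
Taking expectations and using (7) yields $\|e_n\|_{\mathbb L_2}^2\le50hp/\lambda$. ∎

**Proof of Proposition 2 (cost of the solver).** Condition on $b$ and on the current pair $(z,w)$. Set
$$\mathbf P=\mathbf S/\rho,\qquad\hat w=(1-\alpha)w+\alpha z,\qquad w'=(1-\alpha)w+\alpha z^+ .$$
Let $y,\hat y,y_*$ be the values of $\nabla F$ at $w,\hat w,\vartheta$, and let $D(w)=F(w)-F(\vartheta)-\langle y_*,w-\vartheta\rangle$. We write $\|x\|_{\mathbf P}^2=\langle x,\mathbf Px\rangle$. The choice of $\alpha$ gives $\operatorname{tr}\mathbf P^{-1}\le1/(4\alpha)$, and in particular $\mathbf P\succcurlyeq4\alpha\mathbf I_n$.

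Since $F$ is convex and $1$-smooth,
$$F(w')\le F(\hat w)+\langle\hat y,w'-\hat w\rangle+\tfrac{\alpha^2}2\|z^+-z\|^2,$$
$$F(\hat w)+\langle\hat y,w-\hat w\rangle\le F(w)-\tfrac12\|\hat y-y\|^2,\qquad F(\hat w)+\langle\hat y,\vartheta-\hat w\rangle\le F(\vartheta).$$
Combine these using $w'-\hat w=(1-\alpha)(w-\hat w)+\alpha(\vartheta-\hat w)+\alpha(z^+-\vartheta)$ and $\alpha\le1/2$:
$$\frac{D(w')-(1-\alpha)D(w)}\alpha\le\langle\hat y-y_*,z^+-\vartheta\rangle-\frac{\|\hat y-y\|^2}{4\alpha}+\frac18\|z^+-z\|_{\mathbf P}^2. \tag{8}$$

Step 2 reads $\mathbf P(z^+-z)+\mathbf B(z^+-\vartheta)+\tilde y-y_*=0$. Hence
$$\langle\tilde y-y_*,z^+-\vartheta\rangle=\tfrac12\big(\|z-\vartheta\|_{\mathbf P}^2-\|z^+-\vartheta\|_{\mathbf P}^2-\|z^+-z\|_{\mathbf P}^2\big)-\|z^+-\vartheta\|_{\mathbf S}^2. \tag{9}$$

Next, $\mathbb E\tilde y=\hat y$. The matrix $\mathbf P^{-1}$ is circulant, so its diagonal is constant and
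$$\mathbb E\|\tilde y-\hat y\|^2_{\mathbf P^{-1}}\le\mathbb E\|\tilde y-y\|^2_{\mathbf P^{-1}}=\operatorname{tr}(\mathbf P^{-1})\|\hat y-y\|^2 .$$
By Young's inequality,
$$\mathbb E\langle\hat y-\tilde y,z^+-\vartheta\rangle=\mathbb E\langle\hat y-\tilde y,z^+-z\rangle\le\frac{\|\hat y-y\|^2}{4\alpha}+\frac14\mathbb E\|z^+-z\|_{\mathbf P}^2. \tag{10}$$

Step 3 produces $w^+$ with $\mathbb ED(w^+)=(1-\frac1n)D(w)+\frac1n\mathbb ED(w')$. Adding (8)–(10) and multiplying by $\rho$ therefore gives
$$\mathbb E\big[D(w^+)+(\tfrac12+\rho)\|z^+-\vartheta\|_{\mathbf S}^2\big]\le(1-\rho)D(w)+\tfrac12\|z-\vartheta\|_{\mathbf S}^2 .$$
As $\frac12\le(1-\rho)(\frac12+\rho)$, the quantity in brackets contracts by the factor $1-\rho$ at each iteration.

Let $z^0$ be the initial point. Since $\lambda\mathbf I_n\preccurlyeq\mathbf S\preccurlyeq(3/h)\mathbf I_n$, we obtain
$$\mathbb E\|z-\vartheta\|^2\le\frac8{h\lambda}e^{-\rho k}\,\mathbb E\|z^0-\vartheta\|^2 .$$
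By strong monotonicity, $\lambda\|z^0-\vartheta\|\le\|\mathbf Bz^0+\nabla F(z^0)-b\|$. The right-hand side has second moment at most $n(\|c\|^2+2p/h)$. This proves the first claim.

The eigenvalues of $\mathbf S$ are $\lambda+(1-\operatorname{Re}\omega)/h$, where $\omega^n=1$. The eigenvalue of frequency $j$, $|j|\le n/2$, is at least $\lambda+8j^2/(n^2h)$. Comparison with an integral gives $\operatorname{tr}\mathbf S^{-1}\le1/\lambda+2n\sqrt{h/\lambda}$, and the second claim follows. ∎

## B The proof of the upper bound in total variation

### B.1 Some preliminary results

Set $\delta=\varepsilon/200$. Compute a center as in (5), and condition on $\|c-\bar\theta\|\le R_*/2$. Take $\lambda=\delta/(R_*\sqrt\kappa)$, so that Lemma 1 applies.

For $t\in h\mathbb N$, let $\Psi_t$ be the map obtained by composing $t/h$ steps of the recursion in (2). It is $1$-Lipschitz. Let $Z,Z'$ be as in Theorem 1.

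**Lemma 3 (Error at stationarity).** *For $t\in h\mathbb N$, $\|\Psi_t(Z)-\Phi_t(Z)\|_{\mathbb L_2}^2\le Ch^2p(1+t)$.*

With $\ell=\log(e\kappa p/\delta)$, choose
$$\tau=\lceil C_1\bar\kappa\ell\rceil,\quad J=\lceil C_1\tau\ell\rceil,\quad T=2\tau(1+2J),\quad\eta=\sqrt{\delta\tau},\quad1/h=\lceil C_1\sqrt{pT}/\eta\rceil .$$
For $C_1$ large enough, Lemma 3 and Theorem 1 give
$$\max_{t\le T}\|\Psi_t(Z)-\Phi_t(Z)\|_{\mathbb L_2}\le\eta,\quad\|\Phi_\tau(Z)-\Phi_\tau(Z')\|_{\mathbb L_2}\le\eta,\quad\tau e^{-J/(16\tau)}\le\delta\lambda^2\eta^2. \tag{11}$$

The next lemma shows that the discrete flow keeps contracting far below its own discretization error $\eta$.

**Lemma 4 (Contraction of the discrete flow).** *Let $(Y,Z)\sim\pi_g\otimes\pi_g$ and $\|\hat Y-Y\|_{\mathbb L_2}\le\eta$, with $(Y,\hat Y,Z)$ independent of the noise on $[0,T/2]$. Then*
$$\mathbb P\big(\|\Psi_{T/2}(\hat Y)-\Psi_{T/2}(Z)\|>\lambda\eta\big)\le90\delta .$$

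We also use two published facts.

**(F4)** For a log-concave target $\pi_g$, $k$ steps of the proximal sampler with unit step size, started from $\nu'$, give Kullback–Leibler divergence at most $\mathsf W_2^2(\nu',\pi_g)/k$ (Chen et al., 2022). A step adds a standard Gaussian vector to obtain a point $y$, and then samples from the density proportional to $e^{-g(\theta)-\|\theta-y\|^2/2}$.

**(F5)** A density whose potential has Hessian between $\mathbf I_p$ and $3\mathbf I_p$, and whose mode is known, can be sampled to total variation error $\delta'$ with $\sqrt p\operatorname{polylog}(p/\delta')$ queries (Altschuler and Chewi, 2024).

### B.2 Proof of Theorem 3

Write $\Psi_T=\Psi''\circ\Psi'$ for the two halves of the period, and set $\hat Y=\Psi''(Z')$ and $Y=\Phi''(Z')$. Inequality (6) holds with $\Psi$ and $\hat Y$ in place of $\Phi$ and $Y$. By (11), Lemma 4 applies to both of its terms. Thus $\|\Psi_T(\hat Y)-\hat Y\|\le2\lambda\eta$ outside an event of probability $180\delta$.

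The map $\Psi_T$ is $(1+\lambda)^{-1}$-Lipschitz and fixes $\vartheta_n$. Outside the same event, we therefore have $\|\vartheta_n-\hat Y\|\le4\eta$.

Run CLMC until $\|z-\vartheta\|_{\mathbb L_2}\le\eta$. Replacing $z_n$ by $Y$ on the exceptional event shows that the law of $z_n$ is within total variation $180\delta$ of a law $\nu'$ with $\mathsf W_2(\nu',\pi_g)\le6\eta$.

Now apply $k=\lceil36\tau/\delta\rceil$ steps of the proximal sampler. By (F4) and Pinsker's inequality, exact steps bring $\nu'$ within total variation $\delta$ of $\pi_g$.

Implement each step with error $\delta/k$ using (F5). Gradient descent gives an approximate mode, which becomes exact after a negligible linear tilt. Its cost is logarithmic in $\|y\|$. We stop the algorithm if $\|y\|$ exceeds a large polynomial in $\kappa p/\delta$, which adds at most $\delta$ to the error by Markov's inequality.

Including the errors from (5) and Lemma 1, the total error is at most $185\delta\le\varepsilon$.

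It remains to count queries. We have
$$n=\widetilde O(\kappa^{5/2}\sqrt{p/\delta}),\qquad1/\lambda=400\kappa\sqrt p/\delta,\qquad h/\lambda\le C\sqrt{\kappa/\delta}.$$
By Proposition 2, the last run of CLMC costs $\widetilde O(\kappa^3\sqrt p/\delta)$ queries. The proximal steps cost $\widetilde O(\kappa\sqrt p/\delta)$. ∎

### B.3 Proofs of the technical lemmas

**Proof of Lemma 3.** We adapt the argument of Pedrotti and Whalley (2026) to the implicit scheme. In this proof, $L_t=\Phi_t(Z)$, which also satisfies (7). Set
$$e_i=\Psi_{ih}(Z)-L_{ih},\qquad u_i=\nabla g(\Psi_{ih}(Z))-\nabla g(L_{ih}),\qquad d_i=\int_{I_i}(\nabla g(L_s)-\nabla g(L_{ih}))\,\mathrm ds .$$
Then $e_i=e_{i-1}-hu_i+d_i$.

The function $\Gamma(s)=1/s-h/(e^{hs}-1)$ takes values in $[0,h/2]$. Define $\varphi=\Gamma(-\mathcal L)\nabla g$ coordinatewise by spectral calculus, and put $\varphi_i=\varphi(L_{ih})$. We have
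$$(I-e^{h\mathcal L})\varphi=\int_0^h(e^{s\mathcal L}-e^{h\mathcal L})\nabla g\,\mathrm ds .$$
So $\xi_i=d_i-\varphi_{i-1}+\varphi_i$ is a martingale difference.

Spectral calculus also gives $\|\varphi_i\|^2_{\mathbb L_2}\le h^2p/2$ and
$$\|\varphi_i-\varphi_{i-1}\|_{\mathbb L_2}\le\tfrac h2\|\nabla g(L_h)-\nabla g(L_0)\|_{\mathbb L_2}.$$
By (7), $\|\xi_i\|_{\mathbb L_2}^2\le Ch^3p$.

The vectors $\tilde e_i=e_i+\varphi_i$ satisfy $\tilde e_i+hu_i=\tilde e_{i-1}+\xi_i$. Since $g$ is convex and $2$-smooth, $\langle e_i,u_i\rangle\ge\|u_i\|^2/2$, and so $\langle\tilde e_i,u_i\rangle\ge-\|\varphi_i\|^2/2$. Therefore
$$\mathbb E\|\tilde e_i\|^2\le\mathbb E\|\tilde e_{i-1}\|^2+\mathbb E\|\xi_i\|^2+h\,\mathbb E\|\varphi_i\|^2\le\mathbb E\|\tilde e_{i-1}\|^2+Ch^3p .$$
Summing over $i$ proves the lemma. ∎

**Proof of Lemma 4.** Define
$$G(x)=\mathbb E\Psi_\tau(x)-\mathbb EZ,\qquad v(x)=\mathbb E\|G(\Psi_\tau(x))\|^2 .$$
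The function $G$ is $1$-Lipschitz. By (11) and Jensen's inequality, $\|G(Z)\|_{\mathbb L_2}\le2\eta$. Using (11) again, $\mathbb Ev(\Psi_t(Z))\le9\eta^2$ for $t\le T/2$. Call $x$ *good* if $v(x)\le\tau/4$. Each $\Psi_t(Z)$ is then good with probability at least $1-36\delta$.

Let $x$ be good and $\|x'-x\|^2\le\tau$. Consider $k$ steps of $1$-Lipschitz maps with independent $\mathcal N(0,s^2\mathbf I_p)$ noise, started from $x'$ and from $x$. The Rényi divergence of order two between the resulting laws is at most $\|x'-x\|^2/(ks^2)$ (Feldman et al., 2018). Hence
$$\chi^2\big(\operatorname{Law}\Psi_\tau(x')\,\|\operatorname{Law}\Psi_\tau(x)\big)\le e^{\|x'-x\|^2/(2\tau)}-1\le\|x'-x\|^2/\tau .$$
By the Markov property and Cauchy–Schwarz,
$$\|\mathbb E\Psi_{2\tau}(x')-\mathbb E\Psi_{2\tau}(x)\|\le\|x'-x\|\sqrt{v(x)/\tau}\le\tfrac12\|x'-x\|. \tag{12}$$

Let $N=2\tau/h$ and $e_i=\Psi_{ih}(x')-\Psi_{ih}(x)$, and let $u_i$ be the corresponding difference of gradients. From $e_{i-1}=e_i+hu_i$ and $\langle e_i,u_i\rangle\ge\|u_i\|^2/2$, we get $h\|u_i\|^2\le\|e_{i-1}\|^2-\|e_i\|^2$. Thus
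$$\|e_N-e_0\|^2\le2\tau\sum_ih\|u_i\|^2\le2\tau(\|e_0\|^2-\|e_N\|^2).$$
By (12), the left-hand side has expectation at least $\|e_0\|^2/4$. It follows that
$$\mathbb E\|e_N\|^2\le\Big(1-\frac1{8\tau}\Big)\|e_0\|^2. \tag{13}$$

Let $r_j$ be the distance between $\Psi_t(\hat Y)$ and $\Psi_t(Z)$ at time $t_j=(1+2j)\tau$. This sequence is nonincreasing. By (11), $\|r_0\|_{\mathbb L_2}\le4\eta$, so the event $\mathcal A=\{r_0^2\le\tau\}$ has probability at least $1-16\delta$.

Let $N_j$ count the indices $i<j$ for which $\Psi_{t_i}(Z)$ is good. Markov's inequality gives $\mathbb P(N_J<J/2)\le72\delta$. By (13), the sequence $\mathbf 1_{\mathcal A}\,r_j^2(1-\frac1{8\tau})^{-N_j}$ is a supermartingale. Hence
$$\mathbb E\big[r_J^2\,\mathbf 1_{\mathcal A}\mathbf 1_{N_J\ge J/2}\big]\le\tau e^{-J/(16\tau)}\le\delta\lambda^2\eta^2 .$$
Since $t_J=T/2$, the probability in the lemma is at most $16\delta+72\delta+\delta$. ∎

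## C The proof of the lower bound

### C.1 Some preliminary results

Let $\psi$ be the convolution of $\max(1,t)$ with a smooth even probability density supported in $[-\frac12,\frac12]$. For $a>0$, define a smoothed maximum by $\mathcal M(a,b)=a\,\psi(b/a)$. Then
$$\mathcal M\ge\max(a,b),\qquad\mathcal M=a\ \text{ if }b\le a/2,\qquad\mathcal M=b\ \text{ if }b\ge3a/2 .$$

**Lemma 5.** *If $a>0$ and $b\ge0$ are smooth convex functions with Hessians at most $L\mathbf I$, then $\mathcal M(a,b)$ is convex with Hessian at most $CL\mathbf I$.*

Fix $\sigma\ge1$, $\mu\in(0,1/6]$ and an integer $k$ such that, for a large constant $C$ and a small constant $c_1$,
$$k\ge\max(\sigma^2,C),\qquad k^2/\sigma^2\le c_1p,\qquad\mu k^4/\sigma^2\le c_1p. \tag{14}$$
Let $\mathbf A=\mathbf X^\top\mathbf X/k$, where $\mathbf X$ is a $(k+2)\times k$ standard Gaussian matrix. Set $\Lambda=100k^2/\sigma^2$ and $\beta^2=100\Lambda/k$. For $x\in\mathbb R^k$, define
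$$q(x)=\tfrac12x^\top\mathbf Ax-\beta x_1,\qquad x_*=\arg\min q,\qquad Q=q-q(x_*).$$

Let $a_1,\dots,a_k$ be orthonormal eigenvectors of $\mathbf A$. For $\theta=(x,y)\in\mathbb R^k\times\mathbb R^{p-k}$, put
$$V(x)=\sum_{i=1}^k\Big(\sqrt{1+\langle a_i,x-x_*\rangle^2/\sigma^2}-1\Big),\qquad U=\mathcal M(Q+V+\Lambda,\,4Q),$$
$$f(\theta)=\mathcal M\Big(\frac p8+\frac\mu2\|\theta\|^2,\;\;U(x)-4Q(0)+\frac p{16}+\frac{\|y\|^2}2\Big). \tag{15}$$

Let $\mathcal G$ be the event
$$\mathbf A\preccurlyeq9\mathbf I_k,\qquad\operatorname{tr}\mathbf A^{-1}\le100k^2,\qquad2\Lambda<Q(0)\le5000\Lambda .$$
Each diagonal entry of $\mathbf A^{-1}$ is distributed as $k/\chi_3^2$ and has mean $k$. In particular, $Q(0)$ is distributed as $50\Lambda/\chi^2_3$. Markov's inequality, the bound $\mathbb P(\chi_3^2\ge12.5)<0.01$ and the standard bound on the norm of a Gaussian matrix give $\mathbb P(\mathcal G)\ge0.96$.

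**Lemma 6 (Properties of the potential).** *There is a constant $C_2\ge24$ such that, on $\mathcal G$:*

*(a) $U=4Q$ on $\{Q\ge2\Lambda\}$;*

*(b) $0\preccurlyeq\nabla^2f\preccurlyeq C_2\mathbf I_p$ and $f(\theta)\ge f(0)+\mu\|\theta\|^2/2$;*

*(c) $C_{\mathsf P}(\pi)\le C_2\sigma^2$, $\pi(Q>2\Lambda)\le0.01$ and $\mathbb E_\pi\|x-x_*\|^2\le Ck\sigma^2$.*

**Lemma 7 (Adaptive queries).** *Let $\{0\}=E_0\subset E_1\subset\dots\subset E_N$ be subspaces with $\dim E_j=j$, where $E_{j+1}$ is determined by the restriction of $\mathbf A$ to $E_j$. If $N\le c_2k$, then with probability at least $0.95$,*
$$\min_{E_N}Q>2\Lambda,\qquad\operatorname{dist}(x_*,E_N)\ge c_2k^2/\sigma .$$

### C.2 Proof of Theorem 4

Let $\tilde f$ be given by (15) with $4q(x)$ in place of $U(x)-4Q(0)$. The answer to a query of $\tilde f$ at $(x,y)$ is a function of $x$, $y$ and $\mathbf Ax$.

Fix the internal randomness of an algorithm making at most $c_2k-1$ queries, and run it on $\tilde f$. The $x$-parts of its queries and of its output generate subspaces as in Lemma 7, after adding an arbitrary direction whenever a point already lies in the current subspace.

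On $\mathcal G$, Lemma 6(a) shows that $f=\tilde f$ on the open set $\{Q>2\Lambda\}$. On the intersection of $\mathcal G$ with the event of Lemma 7, the runs on $f$ and on $\tilde f$ are therefore identical.

By averaging, there is a matrix $\mathbf A$ satisfying $\mathcal G$ for which, with probability at least $0.9$, the output of the algorithm on $f$ obeys
$$Q(x)>2\Lambda,\qquad\|x-x_*\|\ge c_2k^2/\sigma .$$
Lemma 6(c) gives $\mathsf{TV}(\nu,\pi)\ge0.89$. Since $\sigma^2\le k$ and $k$ is large, it also gives
$$\mathsf W_2(\nu,\pi)\ge0.9\,c_2k^2/\sigma-C\sigma\sqrt k\ge c_2k^2/(2\sigma).$$

Rescale so that $M=C_2$, and take $\sigma^2=\kappa/C_2^2$, so that $m=1/(C_2\sigma^2)$. By Lemma 6, Assumption 1 holds. Let $c_3$ be a small constant.

For (i), choose $k=\lfloor c_3\sigma\sqrt p\rfloor$ and $\mu=1/(6\sigma^2p)$. Conditions (14) hold when $C\le\kappa\le c_0p$. Moreover, $k\asymp\sqrt{\kappa p}$ and $k^2/\sigma\asymp p/\sqrt m$.

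For (ii), choose $k=\lfloor c_3\sigma p^{1/4}\rfloor$ and $\mu=4m$. Conditions (14) hold when $C\le\kappa\le c_0\sqrt p$. Moreover, $k\asymp\sqrt\kappa\,p^{1/4}$ and $k^2/\sigma\asymp\sqrt{p/m}$. By convexity and Lemma 6(b),
$$2m\|\theta\|^2\le f(\theta)-f(0)\le\langle\nabla f(\theta),\theta\rangle .$$
Cauchy–Schwarz then yields the PL condition. The identity $\mathbb E_\pi\langle\nabla f(\theta),\theta\rangle=p$ yields $\mathsf W_2^2(\delta_0,\pi)\le p/(2m)$. ∎

### C.3 Proofs of the technical lemmas

**Proof of Lemma 5.** With $t=b/a$, the Hessian equals
$$(\psi-t\psi')\nabla^2a+\psi'\,\nabla^2b+\frac{\psi''}a(\nabla b-t\nabla a)(\nabla b-t\nabla a)^\top .$$
Both $\psi'$ and $\psi-t\psi'$ lie in $[0,1]$. The function $\psi''$ is bounded, nonnegative and supported in $[\frac12,\frac32]$. Finally, $\|\nabla a\|^2\le2La$ and $\|\nabla b\|^2\le2Lb$, because $a$ and $b$ are nonnegative and $L$-smooth. ∎

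**Proof of Lemma 6.** (a) By Cauchy–Schwarz in the eigenbasis of $\mathbf A$,
$$V\le\sigma^{-1}\sqrt{2Q\operatorname{tr}\mathbf A^{-1}}\le Q/2+\Lambda .$$
If $Q\ge2\Lambda$, then $Q+V+\Lambda\le5Q/2$, and so $U=4Q$.

(b) By (14), $4Q(0)\le p/16$, so the second argument in (15) is nonnegative. Applying Lemma 5 twice bounds the Hessian. By (a), the second argument equals $p/16$ at the origin. Hence $f(0)=p/8$, while $f\ge p/8+\mu\|\theta\|^2/2$ everywhere.

(c) Let $\pi_1\propto\exp(-Q-V-\|y\|^2/2)$. In the eigenbasis of $\mathbf A$, this is a product of one-dimensional log-concave laws. Each has variance at most $C\sigma^2$, since a centered Gaussian factor can only reduce the second moment. By (F1) and tensorization, $C_{\mathsf P}(\pi_1)\le C\sigma^2$. Also $\mathbb E_{\pi_1}\|x-x_*\|^2\le Ck\sigma^2$, and
$$2\,\mathbb E_{\pi_1}Q\le\mathbb E_{\pi_1}\langle x-x_*,\nabla Q+\nabla V\rangle=k .$$

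The properties of $\mathcal M$ give
$$f\ge Q+V+\|y\|^2/2+\big(\Lambda-4Q(0)+p/16\big).$$
Equality holds whenever $Q\le\Lambda/7$, $\|y\|^2\ge2p/3$ and $\mu\|x\|^2\le p/12$. Under $\pi_1$, these conditions rarely fail:

- The first fails with probability at most $7k/(2\Lambda)\le0.035$.
- The second fails with probability at most $0.01$, since $k\le c_1p$ and $p$ is large.
- The third fails with probability at most $Cc_1$, by Markov's inequality, (14) and the bound $\|x_*\|^2\le2Q(0)\operatorname{tr}\mathbf A^{-1}\le Ck^4/\sigma^2$.

Equality thus holds with $\pi_1$-probability at least $0.9$, so $\pi\le\pi_1/0.9$. The three claims follow, the first by (F1). ∎

**Proof of Lemma 7.** Let $\mathcal W_d$ be the law of $\mathbf X^\top\mathbf X/k$ for a $(d+2)\times d$ standard Gaussian matrix $\mathbf X$. Let $\mathbf S\sim\mathcal W_d$, let $v$ be a unit vector, and let $\xi$ be standard Gaussian in $v^\perp$. The partitioning formulas for Wishart matrices (Muirhead, 1982, Section 3.2) give
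$$\frac{\mathbf Sv}{v^\top\mathbf Sv}\overset{\mathrm{law}}=v+\frac\xi{\chi_{d+2}},\qquad v^\top\mathbf S^{-1}v\overset{\mathrm{law}}=\frac k{\chi_3^2},\qquad\frac{\mathbf S^{-1}v}{v^\top\mathbf S^{-1}v}\overset{\mathrm{law}}=v+\frac\xi{\chi_4}, \tag{16}$$
where the $\chi$ variables are independent of $\xi$. Moreover, the Schur complement of $\mathbf S$ on $v^\perp$ has law $\mathcal W_{d-1}$ and is independent of $\mathbf Sv$.

Let $\mathbf S_j$ be the Schur complement of $\mathbf A$ on $E_j^\perp$. Given the restriction of $\mathbf A$ to $E_j$, revealing $\mathbf Av$ for $v\in E_j^\perp$ is the same as revealing $\mathbf S_jv$. By induction, the conditional law of $\mathbf S_j$ is $\mathcal W_{k-j}$, as observed by Braverman et al. (2020).

Let $r_j\in E_j^\perp$ be the value of $-\nabla q$ at the minimizer of $q$ over $E_j$, so that $\|r_0\|=\beta$. Let $v$ be a unit vector in $E_{j+1}\cap E_j^\perp$. Block elimination gives
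$$\min_{E_j}Q=\tfrac12r_j^\top\mathbf S_j^{-1}r_j,\qquad\operatorname{dist}(x_*,E_j)=\|\mathbf S_j^{-1}r_j\|,\qquad r_{j+1}=r_j-\frac{\langle v,r_j\rangle}{v^\top\mathbf S_jv}\mathbf S_jv .$$

Write $d=k-j$ and $r_j=sv+r^\perp$. By (16), $r_{j+1}$ is conditionally distributed as $r^\perp-s\xi/\chi_{d+2}$. For $d\ge5$, its conditional moments satisfy
$$\mathbb E\|r_{j+1}\|^2=\|r^\perp\|^2+\frac{d-1}ds^2\ge\Big(1-\frac1d\Big)\|r_j\|^2,$$
$$\mathbb E\|r_{j+1}\|^4=\|r^\perp\|^4+\frac{2(d+1)}d\|r^\perp\|^2s^2+\frac{d^2-1}{d(d-2)}s^4\le\Big(1+\frac3d\Big)\|r_j\|^4 .$$

Hence $\mathbb E(\|r_N\|^2/\beta^2-1)^2\le CN/k$. For $c_2$ small enough, $\|r_N\|^2\ge\beta^2/2$ with probability at least $0.99$.

Finally, apply (16) to $\mathbf S_N$ and $v=r_N/\|r_N\|$. With conditional probability at least $0.98$, we have $\chi_3^2<12.5$ and $\|\xi\|/\chi_4\ge\sqrt k/C$. On these events,
$$\min_{E_N}Q>\frac{k\beta^2}{50}=2\Lambda,\qquad\operatorname{dist}(x_*,E_N)\ge\frac{\beta k^{3/2}}C\ge\frac{c_2k^2}\sigma .$$
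This completes the proof. ∎
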